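# Concentration of Empirical First-Passage Times from One Hazard-Rate Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Bebon–Godec bounds on the deviation of the empirical first-passage time of a reversible Markov process from its mean. In equilibrium the hazard rate of the first-passage time is a Rayleigh quotient, so it is never smaller than the slowest first-passage rate. Integrating this inequality against one test function bounds the right tail, and the left tail needs only positivity. No eigenfunction expansion, renewal theorem, moment series, or quartic equation enters. The result is also stronger: the variance replaces the second moment on the right, the left tail is Gaussian, and the dimension is unrestricted. We also prove the extension to arbitrary initial conditions and the companion bounds on extreme first-passage times.

---

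The time $\tau$ at which a random process first reaches a target sets the pace of reactions and searches [1]. In experiments and simulations its mean $\langle\tau\rangle$ is estimated by the average $\overline\tau_n\equiv\sum_{i=1}^n\tau_i/n$ of $n$ independent realizations. Because $n$ is often small, error bars should be valid at every sample size.

Bebon and Godec [2] obtained such error bars for reversible ergodic Markov processes started in equilibrium. Let $\mu_1$ be the slowest first-passage rate and $\mathcal C\equiv\mu_1^2\langle\tau^2\rangle$. Their main theorem states that for all $n\ge1$ and $t\ge0$,

$$
\mathbb P\big(\pm[\overline\tau_n-\langle\tau\rangle]\ge t\big)\le \mathcal U_n^\pm(t;\mathcal C)\equiv e^{-n\mathcal C h_\pm(\mu_1t/\mathcal C)}\le \mathcal U_n^\pm(t;2),\tag{1}
$$

where

$$
\begin{aligned}
h_+(u)&\equiv\sup_{0\le s<1}\Big[su-\frac{s^2}{2(1-s)}\Big]=1+u-\sqrt{1+2u},\\
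h_-(u)&\equiv\sup_{0\le s<1}\Big[su-\frac{s^2}{2(1-s^2)}\Big].
\end{aligned}\tag{2}
$$

Their proof writes the law of $\tau$ as a sum of exponentials and uses the renewal theorem and residues to show that the weights are non-negative. It then estimates a moment series for each tail and solves a quartic to evaluate $h_-$. A later review [3] outlines the same route and notes that the renewal step confines it to effectively one-dimensional dynamics.

The positivity of the weights is classical for Markov chains [4,5], and Ref. [6] gives a short proof by diagonalizing the killed generator. Combining this with Bernstein's moment method [7] is the shortest route to Eq. (1) that we can assemble from the literature. It still passes through an eigenfunction expansion and a series in all moments of $\tau$.

Here we dispense with both. With $\mathcal V\equiv\mu_1^2\operatorname{Var}\tau\le\mathcal C$, we prove for all $n\ge1$ and $t\ge 0$ the stronger bounds

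$$
\begin{aligned}
\mathbb P(\overline\tau_n-\langle\tau\rangle\ge t)&\le\mathcal U_n^+(t;\mathcal V),\\
\mathbb P(\overline\tau_n-\langle\tau\rangle\le-t)&\le e^{-n(\mu_1t)^2/(2\mathcal C)}.
\end{aligned}\tag{3}
$$

The complete proof of Eqs. (1) and (3) consists of Eqs. (4)–(10). Its starting point, a lower bound on the hazard rate, is implicit in Refs. [4,5]. Integration by parts against exponential laws is a familiar tool for concentration [8], and the left-tail estimate is Maurer's [9]. Our contribution is the observation that the hazard bound alone gives the right tail, through the single line (7). The later sections and the appendices treat the remaining results of Ref. [2].

***Setup.—*** Let $x_t$ be a Markov process on $\Omega$ that obeys detailed balance, and let $\tau$ be its hitting time of a target $a$. As in Ref. [2], the initial state is drawn from the equilibrium law conditioned on $\Omega\setminus a$, denoted by $\tilde p_{\rm eq}$. Other initial laws are treated in Appendix I. We write $(f|g)\equiv\int fg\,\tilde p_{\rm eq}$, so that $(1|1)=1$.

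The process killed at the target has the semigroup
$$e^{-tH}f(x)\equiv\langle f(x_t)\mathbb 1_{\tau>t}\rangle_{x_0=x}.$$
For a jump process, $-H$ is the backward rate matrix with the target row and column deleted. For a diffusion, it is the backward generator with an absorbing boundary at $a$. In both cases detailed balance makes $H$ self-adjoint for $(\cdot|\cdot)$, since reversing a path does not change whether it meets $a$ [10]. The slowest first-passage rate $\mu_1>0$ is by definition the bottom of the spectrum of $H$, so

$$
(f|Hf)\ge\mu_1(f|f)\tag{4}
$$

on the domain of $H$. We use nothing else about the dynamics. In particular, $\Omega$ may have any dimension and the spectrum need not be discrete.

Put $f_t\equiv e^{-tH}1$. By self-adjointness the survival probability is a squared norm,
$$S(t)\equiv\mathbb P(\tau>t)=(1|f_t)=(f_{t/2}|f_{t/2}).$$
It is continuous with $S(0)=1$. It is continuously differentiable for $t>0$, because a self-adjoint semigroup maps into the domain of its generator. Hence $\tau$ has a density, and by Eq. (4)

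$$
\wp(t)=-S'(t)=(f_{t/2}|Hf_{t/2})\ge\mu_1S(t).\tag{5}
$$

In words, the hazard rate $\wp/S$ is at least $\mu_1$.

Thus $e^{\mu_1t}S(t)$ is non-increasing and $S(t)\le e^{-\mu_1t}$. It follows that $\langle e^{\lambda\tau}\rangle<\infty$ for $\lambda<\mu_1$, and that $\mathcal C=2\mu_1^2\int_0^\infty tS(t)\,dt\le2$. Multiplying Eq. (5) by any function $F\ge0$ and integrating gives, by Tonelli's theorem,

$$
\langle F(\tau)\rangle\ge\mu_1\Big\langle\int_0^\tau F(t)\,dt\Big\rangle.\tag{6}
$$

***Cramér–Chernoff bounds.—*** Let
$$\psi(\lambda)\equiv\ln\big\langle e^{\lambda(\tau-\langle\tau\rangle)}\big\rangle,\qquad r(y)\equiv e^y-1-y\ge0 .$$

For the right tail fix $\lambda=s\mu_1$ with $0<s<1$. Put $Y\equiv\lambda(\tau-\langle\tau\rangle)$ and $R\equiv\langle r(Y)\rangle=\langle e^Y\rangle-1$, which is finite. Equation (6) with $F(t)=s\,r(\lambda[t-\langle\tau\rangle])$ reads

$$
sR\;\ge\;\Big\langle\int_{-\lambda\langle\tau\rangle}^{Y}r(y)\,dy\Big\rangle\;\ge\;\Big\langle\int_0^{Y}r(y)\,dy\Big\rangle\;=\;R-\frac{\langle Y^2\rangle}{2}.\tag{7}
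$$

The second step drops the non-negative integral over $[-\lambda\langle\tau\rangle,0]$. The last step uses $\int_0^Yr=r(Y)-Y^2/2$, valid for either sign of $Y$. Since $\langle Y^2\rangle=\mathcal Vs^2$, solving for $R$ gives

$$
\psi(s\mu_1)=\ln(1+R)\le R\le\frac{\mathcal Vs^2}{2(1-s)}.\tag{8}
$$

For the left tail use $\ln z\le z-1$, and $r(y)\le y^2/2$ for $y\le0$. For every $s\ge0$,

$$
\psi(-s\mu_1)\le\langle r(-s\mu_1\tau)\rangle\le\frac{\mathcal Cs^2}{2}.\tag{9}
$$

Finally, Markov's inequality and independence give, for $s\ge0$,

$$
\mathbb P\big(\pm[\overline\tau_n-\langle\tau\rangle]\ge t\big)\le e^{-n[s\mu_1t-\psi(\pm s\mu_1)]}.\tag{10}
$$

Insert Eq. (8) with the maximizer $s=1-(1+2\mu_1t/\mathcal V)^{-1/2}$, and Eq. (9) with $s=\mu_1t/\mathcal C$. This proves Eq. (3).

Equation (1) follows at once. By Eq. (2), $h_-(u)\le u^2/2$, and $Kh_\pm(x/K)$ is a supremum of functions that are non-increasing in $K$. Hence $\mathcal U_n^\pm(t;K)$ is non-decreasing in $K$, while $\mathcal V\le\mathcal C\le2$. ∎

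Equations (8) and (9) likewise imply the cumulant bounds in Eq. (6) of Ref. [2]. Appendix IV checks the closed form of $h_-$ used there, and Appendix II gives the lower bounds on deviation probabilities.

***Uncertainty quantification.—*** Both bounds (3) can be inverted by hand, using $h_+^{-1}(z)=z+\sqrt{2z}$. Choose tail probabilities $\alpha_\pm\in(0,1)$ and put $\ell_\pm\equiv\ln(1/\alpha_\pm)$. With probability at least $1-\alpha_+-\alpha_-$,

$$
-\sqrt{\frac{2\mathcal C\ell_-}{n}}\le\mu_1(\overline\tau_n-\langle\tau\rangle)\le\sqrt{\frac{2\mathcal V\ell_+}{n}}+\frac{\ell_+}{n}.\tag{11}
$$

This interval lies inside the one obtained from Eq. (1) and requires no root finding.

A second test function gives the best model-free exponent. For $\lambda=s\mu_1$ with $s<1$ and $s\ne0$, take $F(t)=(e^{\lambda t}-1)/\lambda\ge0$ in Eq. (6). With $M\equiv\langle e^{\lambda\tau}\rangle$ we get $s(M-1)\ge M-1-\lambda\langle\tau\rangle$, that is,
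$$(1-s)M\le1+\lambda\langle\tau\rangle-s\le e^{\lambda\langle\tau\rangle-s}.$$
Hence $\psi(s\mu_1)\le-s-\ln(1-s)$ for all $s<1$, and optimizing Eq. (10) yields

$$
\mathbb P\big(\pm[\overline\tau_n-\langle\tau\rangle]\ge t\big)\le\big[(1\pm\mu_1t)\,e^{\mp\mu_1t}\big]^n,\tag{12}
$$

with $\mu_1t<1$ for the lower sign. This comparison with the exponential law can also be deduced from known results on the dispersive order [11].

The cumulant bound is an equality for a two-state process, so by Cramér's theorem the exponent in Eq. (12) cannot be improved. For an accuracy of $\pm0.1/\mu_1$ at 90% confidence, Eq. (12) requires about 600 realizations, compared with about 1230 for $\mathcal U_n^\pm(t;2)$.

***Bounding extreme deviations.—*** Let $\tau_n^-$ and $\tau_n^+$ be the smallest and the largest of the $n$ realizations, and put $p\equiv\mu_1\langle\tau\rangle$. The bound $S(t)\le e^{-\mu_1t}$ gives $p\le1$. After adding $\langle\tau\rangle$, the four bounds in Eq. (14) of Ref. [2] read

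$$
\begin{aligned}
\frac{p^n}{n\mu_1}&\le\langle\tau_n^-\rangle\le\frac{\langle\tau\rangle}{n},\\
\langle\tau\rangle\sum_{k=1}^n\frac1k&\le\langle\tau_n^+\rangle\le\frac1{\mu_1}\sum_{k=1}^n\binom nk\frac{(-1)^{k+1}p^k}{k}.
\end{aligned}\tag{13}
$$

In that work they are treated separately, two of them through an ansatz for the extremal spectrum. All four follow from the fact that $S$ crosses each of $e^{-t/\langle\tau\rangle}$ and $pe^{-\mu_1t}$ only once (see Appendix III).

***Conclusion.—*** Reversibility makes the equilibrium survival probability a squared norm, whose logarithmic decay rate is a Rayleigh quotient. One integration turns this into the concentration bounds of Bebon and Godec, with better constants. The argument removes the restriction to effectively one-dimensional dynamics noted in Ref. [3]. From Eq. (5) onward, the proof of the tail bounds applies to any waiting time whose hazard rate is bounded below.

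***Appendix I: Arbitrary initial conditions.—*** For a general initial law $p_0$, the constant in Ref. [2] is itself defined by a mode expansion,
$$S(t)=\sum_kw_ke^{-\mu_kt}\quad(t>0),\qquad \mu_k\ge\mu_1 .$$
This expansion is therefore part of the statement. Here $w_k=(\phi_k|1)\int\phi_k\,p_0$, with $\phi_k$ the orthonormal eigenfunctions of $H$, and $w_k$ may have either sign. The claim is that the first inequality in Eq. (1) holds with $\mathcal C$ replaced by
$$\overline{\mathcal C}\equiv2\sum_kw_k^+(\mu_1/\mu_k)^2,\qquad w_k^+\equiv\max(w_k,0).$$
The sum is finite if the weights are bounded and $\mu_k$ grows like $k^\beta$ with $\beta>1/2$, which is the case considered in Ref. [2]. If it is infinite, there is nothing to prove.

Since $S(t)\le\sum_kw_k^+e^{-\mu_kt}$, we have $\mu_1^2\langle\tau^2\rangle\le\overline{\mathcal C}<\infty$. For $\lambda<\mu_1$ of either sign, the kernel $\lambda(e^{\lambda t}-1)$ is non-negative. Using $\ln z\le z-1$ and Tonelli's theorem,

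$$
\psi(\lambda)\le\langle r(\lambda\tau)\rangle=\int_0^\infty\lambda(e^{\lambda t}-1)S(t)\,dt\le\sum_k\frac{w_k^+\lambda^2/\mu_k^2}{1-\lambda/\mu_k}.\tag{14}
$$

The denominators are at least $1-\lambda/\mu_1$ for $\lambda\ge0$, and at least $1$ for $\lambda\le0$. Thus the bounds (8) and (9) on $\psi$ hold with $\overline{\mathcal C}$ in place of $\mathcal V$ and $\mathcal C$. By Eq. (10), so does Eq. (3), which implies the claim.

***Appendix II: Lower bounds on deviation probabilities.—*** We return to the equilibrium start. By Eq. (5), $e^{\mu_1t}S(t)$ decreases from $1$ to a limit $w_1$, the weight of the slowest mode. Therefore $w_1e^{-\mu_1t}\le S(t)\le e^{-\mu_1t}$, and in particular $2w_1\le\mathcal C\le2$.

The sample mean deviates by at least $t$ in a given direction whenever all $n$ realizations do. This gives the lower bounds of Ref. [2], by the argument used there:

$$
\begin{aligned}
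\mathbb P(\overline\tau_n-\langle\tau\rangle\ge t)&\ge\big(w_1e^{-\mu_1(\langle\tau\rangle+t)}\big)^n,&&t\ge0,\\
\mathbb P(\overline\tau_n-\langle\tau\rangle\le-t)&\ge\big(1-e^{-\mu_1(\langle\tau\rangle-t)}\big)^n,&&0\le t\le\langle\tau\rangle.
\end{aligned}\tag{15}
$$

***Appendix III: Proof of the extreme-deviation bounds.—*** We use the single-crossing method, which is standard in reliability theory [12,13], and include its proof.

Let $A,B:[0,\infty)\to[0,1]$ be continuous and non-increasing, with equal finite integrals. Suppose that $A\ge B$ before some $t_0\in[0,\infty]$ and $A\le B$ after it. Then $\int\Phi(A)\ge\int\Phi(B)$ for every polynomial $\Phi$ that is convex on $[0,1]$ with $\Phi(0)=0$.

Indeed, if $t_0=\infty$, then $A=B$. Otherwise
$$\Phi(A)-\Phi(B)\ge\Phi'(B)\,(A-B)\ge\Phi'(B(t_0))\,(A-B),$$
because $\Phi'(B(t))$ is non-increasing in $t$ and $A-B$ changes sign at $t_0$. The right side integrates to zero.

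The functions $e^{-t/\langle\tau\rangle}$, $S(t)$, and $pe^{-\mu_1t}$ all have integral $\langle\tau\rangle$. The last two cross as required because $e^{\mu_1t}S(t)$ is non-increasing.

For the first two, the Cauchy–Schwarz inequality gives
$$S\Big(\frac{t+t'}{2}\Big)=(f_{t/2}|f_{t'/2})\le\sqrt{S(t)S(t')}.$$
Since $S$ is continuous with $S(0)=1$, it is positive and log-convex. So $\ln S(t)+t/\langle\tau\rangle$ is convex and vanishes at $t=0$. The set where it is non-positive is therefore an interval starting at $0$, as required. Consequently

$$
\int_0^\infty\Phi\big(e^{-t/\langle\tau\rangle}\big)\,dt\ge\int_0^\infty\Phi(S(t))\,dt\ge\int_0^\infty\Phi\big(pe^{-\mu_1t}\big)\,dt.\tag{16}
$$

For $\Phi(z)=z^n$ the middle term is $\langle\tau_n^-\rangle$. For $\Phi(z)=(1-z)^n-1$ it is $-\langle\tau_n^+\rangle$. Evaluating the outer integrals gives the two lines of Eq. (13).

***Appendix IV: The closed form of $h_-$.—*** Reference [2] writes $h_-(u)=\Lambda u-\Lambda^2/[2(1-\Lambda^2)]$ for $u>0$, where
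$$2\Lambda=g-\sqrt{4+\frac{2}{gu}-g^2},\qquad g^2=\frac43(1+2c),\qquad c=\cosh\Big[\frac13\operatorname{arcosh}\Big(1+\frac{27}{128u^2}\Big)\Big].$$
Our bounds imply the ones written with this expression as soon as $0\le\Lambda<1$, since it is then at most the supremum in Eq. (2).

The triple-angle formula gives $g^4(g^2-4)=\frac{128}{27}(4c^3-3c-1)=u^{-2}$. Hence $g>2$, and the radicand equals $g^2-d^2$ with $d\equiv g-\sqrt{g^2-4}\in(0,2)$. Therefore $0<2\Lambda=g-\sqrt{g^2-d^2}\le d<2$.

---

[1] S. Redner, *A Guide to First-Passage Processes* (Cambridge University Press, 2001).

[2] R. Bebon and A. Godec, Controlling uncertainty of empirical first-passage times in the small-sample regime, Phys. Rev. Lett. **131**, 237101 (2023); arXiv:2301.08732.

[3] R. Bebon and A. Godec, Concentration of empirical first-passage times, arXiv:2501.03810 (2025).

[4] J. Keilson, *Markov Chain Models: Rarity and Exponentiality* (Springer, 1979).

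[5] D. J. Aldous and M. Brown, Inequalities for rare events in time-reversible Markov chains I, in *Stochastic Inequalities*, IMS Lecture Notes Monogr. Ser. **22**, 1 (1992).

[6] N. Berestycki, J. Hermon, and L. Teyssier, Stationary hitting times on vertex-transitive graphs, arXiv:2601.03864 (2026), Sec. 2.3.

[7] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013), Chap. 2.

[8] S. Bobkov and M. Ledoux, Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution, Probab. Theory Relat. Fields **107**, 383 (1997).

[9] A. Maurer, A bound on the deviation probability for sums of non-negative random variables, J. Inequal. Pure Appl. Math. **4**, Art. 15 (2003).

[10] M. Fukushima, Y. Oshima, and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. (De Gruyter, 2011), Chap. 4.

[11] M. Shaked and J. G. Shanthikumar, *Stochastic Orders* (Springer, 2007), Sec. 3.B.

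[12] S. Karlin and A. Novikoff, Generalized convex inequalities, Pacific J. Math. **13**, 1251 (1963).

[13] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing* (Holt, Rinehart and Winston, 1975), Chap. 4.
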